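# Student's Distribution Bounds the Newey–West t-Statistic under Arbitrary Nonstationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heteroskedasticity and autocorrelation robust (HAR) tests are justified either by consistency of a long-run variance estimator or by a fixed-$b$ limit that is pivotal only under stationarity. We prove a finite-sample result that needs neither. Consider a regression with Gaussian $m$-dependent errors whose variances and autocovariances change over time in any way. Let $t$ be the usual Newey–West statistic with bandwidth $S\ge 3m/2$. Then $\{(1-m/2S)(1-\varepsilon)\}^{1/2}t$ has tails no heavier than Student's distribution with $1/\varepsilon-1$ degrees of freedom, at all two-sided levels up to 5%, provided $\varepsilon\le1/4$. Here $\varepsilon$ is a leverage computed from the regressors, and is about $(S+m)/T$ for a mean. Dependence of infinite range costs one further explicit factor. For a mean, the resulting critical value is the smallest valid one up to $O(S^2/T^2+m/T)$. With non-Gaussian data we obtain a fixed-$b$ critical value that is asymptotically valid for every path of the local long-run variance. The quadratic spectral kernel admits no such result. The proofs rest on a general principle: a Gaussian t-statistic that cannot exceed $\sqrt r$ when only $r$ shocks are active has sub-normal tails beyond $\sqrt3$.

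## 1 Introduction

Consider the linear model $y_t=x_t'\beta_0+e_t$ with heteroskedastic and serially correlated errors. The standard test of a restriction on $\beta_0$ divides the least-squares estimate by the standard error of Newey and West (1987). Two theories supply its critical value. The first treats the long-run variance (LRV) estimator as consistent [cf. Andrews (1991)], and so ignores its sampling error. The second keeps the bandwidth at a fixed fraction $b$ of the sample size [cf. Kiefer, Vogelsang and Bunzel (2000) and Kiefer and Vogelsang (2005)]. It accounts for the sampling error but assumes stationarity.

Casini (2021a) argued that HAR inference must allow second moments to drift and to break. He introduced segmented locally stationary (SLS) processes and a double kernel (DK-HAC) estimator, and developed the first theory in that setting. Casini (2021b) showed that the second theory loses its pivotal limit there, because the limit depends on the whole path of the local LRV. This leaves a basic question. Can the sampling error of a HAR standard error be accounted for without restricting or estimating the way the second moments evolve?

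We show that it can, in finite samples and for the statistic already in use. Let the errors be Gaussian with any covariance matrix that vanishes beyond lag $m$, and let the bandwidth be $S\ge3m/2$. Write $\tau_\alpha(\nu)$ for the two-sided Student critical value with $\nu$ degrees of freedom. Then

$$
\mathbb P\left(|t|>\frac{\tau_\alpha(1/\varepsilon-1)}{\sqrt{(1-m/2S)(1-\varepsilon)}}\right)\le\alpha
\qquad(\alpha\le0.05,\ \varepsilon\le1/4),
\tag{1.1}
$$

where $\varepsilon$ is the leverage defined in (2.3). There is no remainder term. The variances may vanish, explode or jump at every date. The autocorrelations may have either sign, and the LRV may be arbitrarily close to zero. A version of (1.1) covers weak dependence of infinite range.

The bound is nearly attained. For a mean, its critical value cannot be lowered by more than $O(S^2/T^2+m/T)$. If the null is imposed on the standard error, the worst case lies between two explicit Student-type tails, which can coincide.

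The proof has a probabilistic part and a deterministic part. The first, Theorem 3.1, applies to any ratio of a linear form to the square root of a quadratic form. It reduces size control over all shock variances to one inequality, namely that the squared ratio is at most $r$ on the span of any $r$ shocks. The second, Proposition 3.1, proves this inequality for the Bartlett kernel with the best constant.

### Comparison to Existing Literature

The closest result is the theorem of Bakirov and Székely (2006). It states that the one-sample t-test is conservative at the usual levels for independent Gaussian observations with unequal variances. This corresponds to $x_t=1$, $m=0$ and $S=1$ in (1.1). Ibragimov and Müller (2010) brought that theorem to time series by splitting the sample into groups whose estimates are asymptotically independent. Their method changes the statistic, and its guarantee under serial correlation is asymptotic. We keep the statistic and treat the serial correlation in finite samples.

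Preinerstorfer and Pötscher (2016) showed that HAR tests can have size one when persistence is unrestricted, so some bound on dependence is needed. Pötscher and Preinerstorfer (2018) gave conditions under which a size-controlling critical value exists, and algorithms to compute it. Müller and Watson (2022) obtained finite-sample size control over classes of spatial covariances by numerical methods. Our critical value is in closed form, for a class in which every entry of the band is free.

Higher-order theory under stationarity is due to Sun, Phillips and Jin (2008) and Lazarus, Lewis and Stock (2021), among others. Under nonstationarity, Cai, Lu and Zhang (2026) recently proved a Berry–Esseen bound of order $T^{-1/2}$ for the Bartlett-studentized mean; see also Jirak and Wu (2026). These bounds allow non-Gaussian data. They involve unspecified constants and lower bounds on the variance, and so do not yield a critical value for a given sample. We know of no earlier closed-form critical value that makes a kernel HAR test valid in finite samples under unrestricted nonstationarity.

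### Related Work

Several tools are borrowed. The integral formula (A.2) is of the type used by Bakirov and Székely (2006) and Müller and Watson (2022), and we derive it from Craig's (1991) formula. The change of variable in Lemma A.1(ii) is that of Wallace (1959). The expansion in principal minors in the proof of Theorem 3.1 is the one behind determinantal point processes [cf. Kulesza and Taskar (2012)]. The quantity $\mathbf 1'K^{-1}\mathbf 1$, which Proposition 3.1 bounds for submatrices of the Bartlett matrix $K$, is the magnitude of Leinster (2013).

Section 2 describes the setting. Section 3 gives the finite-sample bounds. Section 4 treats sharpness and the choice of bandwidth and kernel. Section 5 covers non-Gaussian data, Section 6 reports numerical values, and Section 7 concludes. All proofs are in the Appendix.

## 2 The Statistical Environment

We observe $y_t=x_t'\beta_0+e_t$ for $t=1,\dots,T$. The $T\times p$ regressor matrix $X$ has full column rank. The null hypothesis is $R\beta_0=\theta_0$, where $R$ is a nonzero row vector. With $\widehat\beta$ the least-squares estimator and $w=X(X'X)^{-1}R'$,

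$$R\widehat\beta-R\beta_0=\sum_{t=1}^TV_t,\qquad V_t\triangleq w_te_t .$$

We write $A\preceq B$ if $B-A$ is positive semidefinite. The standard normal distribution function is $\Phi$, and $z=\Phi^{-1}(1-\alpha/2)$. A Student variable with $\nu>0$ degrees of freedom is denoted $\mathcal T_\nu$, and $\nu$ need not be an integer.

### 2.1 Nonstationary Covariance Classes

**Definition 2.1.** Let $m\ge0$ be an integer and let $\gamma\ge1$. A covariance matrix $\Sigma$ belongs to $\mathcal G(m,\gamma)$ if
$$\Sigma_0\preceq\Sigma\preceq\gamma\Sigma_0$$
for some positive semidefinite $\Sigma_0$ whose $(s,t)$ entry is zero whenever $|s-t|>m$.

If $\Sigma$ is in the class, so is $\Delta\Sigma\Delta$ for every diagonal $\Delta$. The path of the variances is therefore unrestricted.

**Example 2.1.** (i) $\mathcal G(m,1)$ consists of all covariance matrices of $m$-dependent sequences. It covers moving averages with arbitrary time-varying coefficients, such as the errors of optimal $(m+1)$-step forecasts in an unstable environment.

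(ii) Let $e_t=\sigma_tu_t$ with arbitrary constants $\sigma_t$. Suppose the covariance matrix $C$ of $\{u_t\}$ satisfies
$$C\succeq\lambda I,\qquad \max_s\sum_{t:|t-s|>m}|C^{(s,t)}|\le\delta_m<\lambda/2 .$$
Delete the entries of $C$ beyond lag $m$ and subtract $\delta_mI$. The result $C_0$ satisfies $(1-2\delta_m/\lambda)C\preceq C_0\preceq C$. Hence $\gamma=(1-2\delta_m/\lambda)^{-1}$ is admissible. This covers SLS processes with uniformly summable autocovariances and covariance matrices bounded below. No smoothness in time and no limit on the number of breaks is needed.

(iii) If $u_t$ in (ii) is a stationary AR(1) with coefficient $\rho$, truncating its moving average representation gives $\gamma=\{(1+|\rho|^{m+1})/(1-|\rho|^{m+1})\}^2$.

**Assumption 2.1.** Conditionally on $X$, and possibly on further latent variables, $e\sim\mathscr N(0,\Sigma)$ with $\Sigma\in\mathcal G(m,\gamma)$.

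The latent variables allow for exogenous stochastic volatility and regime switching. The errors may thus have heavy tails, or no moments at all.

### 2.2 The Test Statistic

Fix an integer bandwidth $S$ with $\max(1,3m/2)\le S\le T$. A *block* is a set of $S$ consecutive integers, and a *window* is a set of $m+1$ consecutive integers. For $v\in\mathbb R^T$ put $v_t=0$ outside the sample and $v(I)=\sum_{t\in I}v_t$. The Bartlett quadratic form is

$$
Q(v)\triangleq\sum_{s,t}\Big(1-\frac{|s-t|}{S}\Big)_+v_sv_t=\frac1S\sum_{I}v(I)^2=\|Hv\|^2 .
\tag{2.1}
$$

The sum runs over the $T+S-1$ blocks that meet the sample, and $H^{(I,t)}=S^{-1/2}\mathbf 1\{t\in I\}$. Let $\widehat e_t$ be the residuals and $\widehat V_t=w_t\widehat e_t$. The Newey–West statistic with $S-1$ lags and no degrees of freedom adjustment is

$$
t\triangleq(R\widehat\beta-\theta_0)/Q(\widehat V)^{1/2}.
\tag{2.2}
$$

The event $|t|>c$ always means $(R\widehat\beta-\theta_0)^2>c^2Q(\widehat V)$.

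Let $P$ be the orthogonal projection on the column space of $H\,\mathrm{diag}(w)X$. Our bounds involve two constants,

$$
\kappa\triangleq\Big(1-\frac m{2S}\Big)^{-1},\qquad
\varepsilon\ \ge\ \max_{\text{windows }W}\ \sum_{I:\,I\cap W\ne\emptyset}P^{(I,I)} .
\tag{2.3}
$$

Any positive $\varepsilon$ satisfying the inequality may be used. In the location model $x_t=1$, we have $Q(\mathbf 1)=TS-(S^2-1)/3$ and $P^{(I,I)}\le S/Q(\mathbf 1)$. A window meets $S+m$ blocks, so there we take

$$
\varepsilon=\frac{S+m}{T-S/3}.
\tag{2.4}
$$

## 3 Finite-Sample Size of HAR Tests

For $c\ge\sqrt2$ and real $n>c^2$, define

$$
\pi_n(c)\triangleq\mathbb P(nB_n>c^2)=\mathbb P\Big(\mathcal T_{n-1}^2>\frac{(n-1)c^2}{n-c^2}\Big),\qquad B_n\sim\mathrm{Beta}\Big(\frac12,\frac{n-1}2\Big).
\tag{3.1}
$$

Put $\pi_n(c)=0$ for $n\le c^2$. For integer $n$, the variable $nB_n$ has the law of $(\sum\xi_j)^2/\sum\xi_j^2$, where $\xi_1,\dots,\xi_n$ are independent standard normals.

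### 3.1 A Comparison Theorem

**Theorem 3.1.** *Let $a,d_1,\dots,d_J\in\mathbb R^T$, let $K$ be positive semidefinite, and let $0<N<\infty$. Suppose that for every $r\ge1$ and every $v$ in the span of $r$ of the vectors $d_j$,*

$$
(a'v)^2\le\min(r,N)\,v'Kv .
\tag{3.2}
$$

*Let $\Sigma_0=\sum_jd_jd_j'$, and let $V\sim\mathscr N(0,\Sigma)$ with $\Sigma_0\preceq\Sigma\preceq\gamma\Sigma_0$. Then, for $c\ge\sqrt2$,*

$$
\mathbb P\big((a'V)^2>\gamma c^2\,V'KV\big)\le\sup_{n\le N/\gamma}\pi_n(c).
$$

*For $c\ge\sqrt3$ the right-hand side equals $\pi_{N/\gamma}(c)$ and is at most $2\Phi(-c)$.*

The vector $d_j$ is the response of the sample to the $j$th shock. Condition (3.2) is unaffected by rescaling the $d_j$, so the conclusion holds for all shock variances at once. For $r=1$ the condition rules out downward bias in $V'KV$ when $\gamma=1$. The cases $r\ge2$ are what control its sampling error.

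### 3.2 Results on the Newey–West Test

**Proposition 3.1.** *If $v$ is supported on a union of $r$ windows, then $(\sum_tv_t)^2\le\kappa r\,Q(v)$.*

Equality holds when $v$ puts equal mass on the endpoints of $r$ windows that are at least $S$ apart. The content of the proposition is that no arrangement of nearby windows, and no choice of signs, does worse. Our main result follows from it and Theorem 3.1.

**Theorem 3.2.** *Suppose Assumption 2.1 and the null hypothesis hold, and $n\triangleq1/(\gamma\varepsilon)>3$. For every $\tau$ with $\tau^2\ge3(n-1)/(n-3)$,*

$$
\mathbb P\Big(|t|>\tau\sqrt{\frac{\gamma\kappa}{1-\gamma\varepsilon}}\ \Big|\ X\Big)\le\mathbb P(|\mathcal T_{n-1}|>\tau).
\tag{3.3}
$$

*In particular, if $n\ge4$ and $\alpha\le0.05$, the critical value*

$$
c_\alpha\triangleq\tau_\alpha(n-1)\sqrt{\frac{\gamma\kappa}{1-\gamma\varepsilon}}
\tag{3.4}
$$

*gives a test of size at most $\alpha$.*

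The interval $R\widehat\beta\pm c_\alpha Q(\widehat V)^{1/2}$ therefore has coverage at least $1-\alpha$. By symmetry, each one-sided error is at most $\alpha/2$. As $n$ grows, the range of admissible levels extends to $2\Phi(-\sqrt3)\approx0.083$.

When the null hypothesis determines $V_t$, the standard error can be computed without residuals. Examples are the loss differential of Diebold and Mariano (1995) and a scalar moment condition evaluated at its hypothesized parameter.

**Theorem 3.3.** *Let $V\sim\mathscr N(0,\Sigma)$ with $\Sigma\in\mathcal G(m,\gamma)$. Put $t_0=\sum_tV_t/Q(V)^{1/2}$ and $n_+=(T+S-1)/(\gamma\kappa S)$. For $c\ge\sqrt3$,*

$$
\mathbb P\big(|t_0|>c\sqrt{\gamma\kappa}\big)\le\pi_{n_+}(c)\le2\Phi(-c).
$$

Once the null is imposed, normal critical values thus need only the bias correction $\sqrt{\gamma\kappa}$. This is true however large the bandwidth is, and however much of the variance falls in a short episode.

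**Example 3.1.** Shifts in the mean inflate LRV estimates, and Casini, Deng and Perron (2021) counter this by demeaning locally. To do so here, divide the sample into segments of length $n_T\ge S$. Let $x_t$ be the segment dummies, and let $R\beta_0$ be the average of the segment means. The matrix $X'H'HX$ is tridiagonal, with diagonal entries $n_TS-(S^2-1)/3$ and off-diagonal entries $(S^2-1)/6$. Its smallest eigenvalue exceeds $S(n_T-2S/3)$, so we may take
$$\varepsilon=\frac{S+m}{n_T-2S/3}.$$
The test of Theorem 3.2 is then valid whatever the individual segment means are. Its denominator does not depend on them. Its power therefore tends to one as their average moves away from $\theta_0$.

## 4 Sharpness, Bandwidths and Kernels

### 4.1 Least Favorable Covariances

**Theorem 4.1.** *Let $\gamma=1$.*

*(i) Put $n_-=\lfloor(T+S-1)/(S+m)\rfloor$. For $c\ge\sqrt3$,*

$$
\pi_{n_-}(c)\le\sup_{\Sigma\in\mathcal G(m,1)}\mathbb P\big(|t_0|>c\sqrt\kappa\big)\le\pi_{n_+}(c).
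$$

*The two bounds coincide if $m=0$ and $S$ divides $T-1$. As $T/S\to\infty$, both tend to $2\Phi(-c)$. For each $0<c<\sqrt3$, the supremum exceeds $2\Phi(-c)$ once $T/S$ is large.*

*(ii) In the location model, fix $\alpha\le0.05$. Let $c_\alpha^*$ be the smallest critical value for $t$ that gives size at most $\alpha$ over $\mathcal G(m,1)$. As $b=S/T\to0$, uniformly in $m\le2S/3$,*

$$
0\le c_\alpha-c_\alpha^*=O(b^2+m/T),\qquad
c_\alpha=z\sqrt\kappa\,\Big\{1+\frac{z^2+3}4\,\varepsilon+O(\varepsilon^2)\Big\}.
\tag{4.1}
$$

The covariances that give the lower bounds consist of isolated episodes. Each episode is one shock that enters at two dates $m$ apart.

Under stationarity, the Bartlett fixed-$b$ critical value is $z\{1+(z^2+4)b/6\}$ to first order [cf. Sun, Phillips and Jin (2008)]. This is smaller than (4.1) even when $m=0$. Stationary fixed-$b$ critical values can therefore over-reject under nonstationarity. Equation (4.1) gives the increase that is necessary and sufficient to first order in $b$.

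### 4.2 Choice of $S$

In the location model with $\gamma=1$ and $m\ge1$, the leading terms of $c_\alpha/z-1$ are $m/(4S)+(z^2+3)S/(4T)$. They are minimized by

$$
S=\sqrt{\frac{mT}{z^2+3}},\qquad\text{which gives}\qquad
\frac{c_\alpha}z=1+\frac12\sqrt{\frac{(z^2+3)m}T}+O\Big(\frac mT\Big).
$$

At the 5% level this is $S\approx0.38\sqrt{mT}$.

In Example 2.1(ii) with geometrically decaying $\delta_m$, one can take $m$ of order $\log T$ and $\gamma=1+O(T^{-1})$. Then $c_\alpha=z+O(\sqrt{\log T/T})$. In general $c_\alpha\to z$ whenever $\varepsilon\to0$, $m/S\to0$ and $\gamma\to1$. In that case the finite-sample guarantee costs no asymptotic local power relative to the conventional test.

### 4.3 Other Kernels

The argument extends to any kernel that is an average of cluster kernels. Let $\Pi$ be a random partition of a finite index set, and let $K^{(s,t)}$ be the probability that $s$ and $t$ lie in the same cell. Then $K=H'H$, where $H$ has one row $\mathbb P(\Pi=\mathcal P)^{1/2}\mathbf 1_I'$ for each cell $I$ of each partition $\mathcal P$. Take any family of subsets of the index set as the windows.

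**Proposition 4.1.** *Suppose each window meets at most $\kappa$ cells of $\Pi$ on average. Replace the band condition in Definition 2.1 by $\Sigma_0=\sum_jd_jd_j'$, with each $d_j$ supported in a window. Then Theorem 3.2 holds for the form $v'Kv$, with this $\kappa$ and with $\varepsilon$ defined as in (2.3).*

Randomly shifted rectangular grids give the spatial Bartlett kernel of Conley (1999). For moving average fields with ranges $m_i$, and bandwidths $S_i$, one has $\kappa=\prod_i(1+m_i/S_i)$.

Superimposing two independently shifted grids on the line gives the weights $(1-|s-t|/S)_+(1-|s-t|/n_T)_+$. This is a DK-HAC estimator with a Bartlett kernel over lags and a moving rectangular kernel over time. Here $\kappa=1+m/S+m/n_T$ is admissible.

The quadratic spectral (QS) kernel is optimal for mean-squared error [cf. Andrews (1991)], but it behaves differently.

**Proposition 4.2.** *In the location model, let $t_{\mathrm{QS}}$ use the QS kernel with a nonrandom bandwidth $S\to\infty$, $S/T\to0$. There are Gaussian errors with $\Sigma_T\in\mathcal G(2,1)$ for which $t_{\mathrm{QS}}\Rightarrow\mathscr N(0,15/8)$ under the null.*

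With critical values tending to 1.96, the rejection probability tends to about 0.15. Thus no critical value that approaches $z$ can be valid for the QS kernel, even at range two.

## 5 Fixed-b Inference with Non-Gaussian Data

The finite-sample bound passes to weak limits. Neither Gaussian errors nor strict exogeneity is needed in this section.

**Assumption 5.1.** (i) $T^{-1/2}\sum_{t\le Tu}x_te_t\Rightarrow B(u)$ on $[0,1]$, where $B$ is a centered Gaussian process with independent increments and continuous paths. (ii) $T^{-1}\sum_{t\le Tu}x_tx_t'\to u\Xi$ in probability, uniformly in $u$, with $\Xi$ nonsingular. (iii) $R\Xi^{-1}B(1)$ has positive variance.

Part (i) allows $B(u)=\int_0^u\Omega(s)^{1/2}dW(s)$ for any integrable path $\Omega(\cdot)$ of the local LRV. Part (ii) holds automatically for tests on a mean.

**Theorem 5.1.** *Suppose Assumption 5.1 and the null hypothesis hold, and $S/T\to b\in(0,3/13]$. Put $N=1/b-1/3$. For $\alpha\le0.05$,*

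$$
\limsup_{T\to\infty}\ \mathbb P\Big(|t|>\tau_\alpha(N-1)\sqrt{N/(N-1)}\Big)\le\alpha .
$$

The fixed-$b$ limit is not pivotal, but its tails have a pivotal bound. The path $\Omega(\cdot)$ need not be estimated.

## 6 Small-Sample Evaluations

The table evaluates the formulas for the location model with $\gamma=1$ and $\alpha=0.05$, to two decimals. No simulation is involved. The lower bound is the exact critical value (A.5) for one member of $\mathcal G(m,1)$. The smallest valid critical value lies between the last two columns.

| $T$ | $S$ | $m$ | Lower bound | $c_\alpha$ |
|---|---|---|---|---|
| 200 | 10 | 0 | 2.15 | 2.15 |
| 200 | 20 | 0 | 2.39 | 2.40 |
| 200 | 10 | 2 | 2.28 | 2.31 |
| 1000 | 20 | 2 | 2.09 | 2.09 |

In the second row $b=0.1$, and the stationary critical value of Kiefer and Vogelsang (2005) is about 2.26. Protection against every variance path lengthens the confidence interval by about 6%.

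## 7 Conclusions

The Newey–West test can be made valid in finite samples under arbitrary nonstationarity by a closed-form change of critical value. The critical value depends on the bandwidth, a bound on the dependence and a leverage. It does not depend on how the second moments evolve.

The finite-sample results assume conditionally Gaussian errors, a single restriction and a bandwidth that does not depend on $y$. Sharpness is proved for a mean; with irregular regressors, $\varepsilon$ may be conservative. Tests of several restrictions and data-dependent bandwidths remain open.

## A Appendix: Mathematical Proofs

### A.1 Preliminary Lemmas

For $x>c^2$ let
$$\varphi(x)=\frac{c}{\pi x\sqrt{x-c^2}} .$$
This function is decreasing.

**Lemma A.1.** *(i) For $n>c^2\ge2$,*

$$
\pi_n(c)=\int_{c^2}^n\varphi(x)(1-x/n)^{n/2-1}dx .
\tag{A.1}
$$

*(ii) For $c^2\ge3$, $\pi_n(c)$ is nondecreasing in $n$ and tends to $2\Phi(-c)$.*

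*Proof of Lemma A.1.* (i) The variable $B_n$ has the law of $B'\cos^2\Theta$, where $B'\sim\mathrm{Beta}(1,n/2-1)$ and $\Theta$ is independent and uniform on $(0,\pi/2)$. Hence
$$\pi_n(c)=\frac2\pi\int_0^{\pi/2}\Big(1-\frac{c^2}{n\cos^2\theta}\Big)_+^{n/2-1}d\theta .$$
Substitute $x=c^2/\cos^2\theta$.

(ii) Let $n>c^2$, $h=n-3/2$ and $U_n=-h\log(1-B_n)$. The density of $U_n$ is proportional to
$$e^{-x/2}\{\sinh(x/2h)\}^{-1/2},\qquad x>0 .$$
For $h<h'$, the ratio $\sinh(x/2h')/\sinh(x/2h)$ is decreasing in $x$, because $x\coth x$ is increasing. So $U_n$ increases with $n$ in the likelihood ratio order, and hence stochastically.

The event $nB_n>c^2$ is the event that $U_n$ exceeds
$$
-\Big(n-\frac32\Big)\log\Big(1-\frac{c^2}n\Big)=c^2+\sum_{j\ge1}\frac{c^{2j}}{n^j}\Big(\frac{c^2}{j+1}-\frac3{2j}\Big).
$$
For $c^2\ge3$ every coefficient in the series is nonnegative. The threshold therefore decreases with $n$, and monotonicity follows. The limit follows from (3.1). $\square$

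**Lemma A.2.** *Let $\xi$ be a standard normal vector, $u$ a vector and $M$ a positive semidefinite matrix with $uu'\preceq NM$. For $s>0$ put*

$$
g(s)=s\,u'(I+sM)^{-1}u,\qquad g^0(s)=\mathrm{tr}\{sM(I+sM)^{-1}\}.
$$

*If $g(s)\le g^0(s)$ for all $s>0$, then for $c\ge\sqrt2$,*
$$\mathbb P\big((u'\xi)^2>c^2\xi'M\xi\big)\le\sup_{n\le N}\pi_n(c).$$

*Proof of Lemma A.2.* The vector $u$ lies in the range of $M$. We may thus assume $M=\mathrm{diag}(\lambda_i)$ with all $\lambda_i>0$. Put
$$\nu_i=u_i^2/\lambda_i,\qquad \bar\nu=\sum_i\nu_i\le N,\qquad p_i(s)=\frac{s\lambda_i}{1+s\lambda_i}.$$
Then $g=\sum_i\nu_ip_i$. If $\bar\nu\le c^2$, the probability is zero by the Cauchy–Schwarz inequality. Otherwise $g$ increases strictly from $0$ to $\bar\nu$, and $g(s_0)=c^2$ for a unique $s_0$.

*Step 1: an exact formula.* Let $A=uu'/c^2-M$ and $L(s)=\det(I+sM)$. Then
$$\det(I-sA)=L(s)\{1-g(s)/c^2\}.$$
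So $1/s_0$ is an eigenvalue of $A$. Since $A$ is a rank-one perturbation of $-M$, its other eigenvalues $-\mu_i$ are nonpositive. With independent standard normals $\eta_i$, the probability equals $\mathbb P(\eta_0^2>s_0\sum_i\mu_i\eta_i^2)$.

Craig's formula states that, for $q\ge0$,
$$\mathbb P(\eta_0^2>q)=\frac1\pi\int_1^\infty\frac{e^{-qx/2}}{x\sqrt{x-1}}\,dx .$$
Take $q=s_0\sum_i\mu_i\eta_i^2$, take expectations, and put $s=s_0x$. Since $(x-1)\prod_i(1+s\mu_i)=-\det(I-sA)$, we obtain

$$
\mathbb P\big((u'\xi)^2>c^2\xi'M\xi\big)=\frac c\pi\int_{s_0}^\infty\frac{ds}{s\sqrt{L(s)\{g(s)-c^2\}}}.
\tag{A.2}
$$

*Step 2: use of the hypothesis.* Define
$$\Lambda(s)=\sum_i\nu_i\log(1+s\lambda_i)=\int_0^s\frac{g(x)}x\,dx .$$
We have $\log L(s)=\int_0^sg^0(x)x^{-1}dx\ge\Lambda(s)$. The function $\Lambda$ increases strictly from $0$ to $\infty$, with $d\Lambda=g\,ds/s$. Regard $g$ as a function of $\Lambda$, and put $\Lambda_0=\Lambda(s_0)$. Then (A.2) is at most

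$$
\int_{\Lambda_0}^\infty\varphi(g)\,e^{-\Lambda/2}\,d\Lambda .
\tag{A.3}
$$

*Step 3: comparison with Student's family.* Let $G(n,\Lambda)=n(1-e^{-\Lambda/n})$. For fixed $\Lambda>0$ we have $\partial G/\partial n>0$, and $G$ increases from $0$ to $\Lambda$ as $n$ ranges over $(0,\infty)$. Since $0<g<\Lambda$, there is a unique smooth function $n(\Lambda)$ with
$$g=G(n(\Lambda),\Lambda).$$
Clearly $n(\Lambda)>g$. Concavity of $1-e^{-x}$ gives $g\le G(\bar\nu,\Lambda)$, so $n(\Lambda)\le\bar\nu\le N$.

We claim that $n(\Lambda)$ is nondecreasing. Put $\bar p=\sum_i\nu_ip_i^2/\sum_i\nu_ip_i$. Since $sp_i'=p_i(1-p_i)$, we have $dg/d\Lambda=1-\bar p$. The function
$$\psi(p)=-\frac{\log(1-p)}p=\sum_{j\ge0}\frac{p^j}{j+1}$$
is convex and strictly increasing on $(0,1)$. By the definition of $n=n(\Lambda)$ and Jensen's inequality,
$$
\psi(g/n)=\frac\Lambda g=\frac{\sum_i\nu_ip_i\,\psi(p_i)}{\sum_i\nu_ip_i}\ge\psi(\bar p).
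$$
Hence $\bar p\le g/n$. Also $\partial G/\partial\Lambda=1-g/n$. Differentiating $g=G(n(\Lambda),\Lambda)$ gives
$$
\frac{\partial G}{\partial n}\,\frac{dn}{d\Lambda}=(1-\bar p)-(1-g/n)\ge0,
$$
which proves the claim.

Let $n_0=n(\Lambda_0)$, so that $c^2<n_0\le N$. For $\Lambda>\Lambda_0$ the claim gives $g\ge G(n_0,\Lambda)>c^2$. Since $\varphi$ is decreasing, (A.3) is at most
$$
\int_{\Lambda_0}^\infty\varphi\big(G(n_0,\Lambda)\big)e^{-\Lambda/2}d\Lambda=\int_{c^2}^{n_0}\varphi(x)(1-x/n_0)^{n_0/2-1}dx .
$$
By (A.1), this equals $\pi_{n_0}(c)$. $\square$

**Lemma A.3.** *A positive semidefinite matrix $\Sigma_0$ that vanishes beyond lag $m$ can be written as $\sum_jd_jd_j'$, with each $d_j$ supported in a window.*

*Proof of Lemma A.3.* For $\delta>0$, the $j$th column of the lower triangular Cholesky factor of $\Sigma_0+\delta I$ is supported on $\{j,\dots,j+m\}$. These factors are bounded as $\delta\downarrow0$. Take a convergent subsequence. $\square$

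### A.2 Proofs of the Results of Section 3

#### A.2.1 Proof of Theorem 3.1

For a covariance matrix $\Sigma=DD'$, let $g_\Sigma$ and $g^0_\Sigma$ be the functions of Lemma A.2 with $u=D'a$ and $M=D'KD$. The ridge regression identity gives
$$
g_\Sigma(s)=\min_h\big\{s\,(a-K^{1/2}h)'\Sigma\,(a-K^{1/2}h)+\|h\|^2\big\}.
$$
Also $g^0_\Sigma(s)=\sum_is\lambda_i/(1+s\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $K^{1/2}\Sigma K^{1/2}$. Both functions therefore depend on $D$ only through $\Sigma$, and both are nondecreasing in $\Sigma$. Moreover $g_{\gamma\Sigma}\le\gamma g_\Sigma$ for $\gamma\ge1$.

We first show that $g_{\Sigma_0}\le g^0_{\Sigma_0}$. Take $D=[d_1,\dots,d_J]$. For $A\subseteq\{1,\dots,J\}$, let $u_A$ and $M_A$ be the corresponding subvector and principal submatrix. Condition (3.2) gives $u_Au_A'\preceq|A|M_A$. It follows that
$$
\det(M_A+u_Au_A')\le(1+|A|)\det M_A .
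$$
Indeed, if $M_A$ is nonsingular then $u_A'M_A^{-1}u_A\le|A|$. If $M_A$ is singular then $u_A$ lies in its range, and both sides vanish.

Let $L(s)=\det(I+sM)=\sum_As^{|A|}\det M_A$. Expanding in principal minors,
$$
\begin{aligned}
L(s)\{1+g_{\Sigma_0}(s)\}&=\det\{I+s(M+uu')\}=\sum_As^{|A|}\det(M_A+u_Au_A')\\
&\le\sum_A(1+|A|)\,s^{|A|}\det M_A=L(s)+sL'(s).
\end{aligned}
$$
Since $sL'(s)/L(s)=g^0_{\Sigma_0}(s)$, this proves $g_{\Sigma_0}\le g^0_{\Sigma_0}$. Consequently
$$
g_\Sigma/\gamma\le g_{\Sigma_0}\le g^0_{\Sigma_0}\le g^0_\Sigma .
$$

Now write $V=\Sigma^{1/2}\xi$, and take $u=\gamma^{-1/2}\Sigma^{1/2}a$ and $M=\Sigma^{1/2}K\Sigma^{1/2}$. The last display is the hypothesis $g\le g^0$ of Lemma A.2. The range of $\Sigma$ equals the span of the $d_j$, so (3.2) gives $uu'\preceq(N/\gamma)M$. Lemma A.2 yields the first assertion, and Lemma A.1(ii) yields the second. $\square$

#### A.2.2 Proof of Proposition 3.1

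Let the windows be $W_1,\dots,W_r$. It suffices to find weights $\omega_I$ on the blocks such that

$$
\frac1S\sum_{I\ni t}\omega_I=1\quad\text{for all }t\in\bigcup_jW_j,\qquad\qquad\frac1S\sum_I\omega_I^2\le\kappa r .
\tag{A.4}
$$

Indeed, the first condition gives $\sum_tv_t=S^{-1}\sum_I\omega_Iv(I)$. The result then follows from (2.1) and the Cauchy–Schwarz inequality.

The blocks form $S$ partitions of $\mathbb Z$, one for each residue of the starting date modulo $S$. Draw one of them uniformly at random. The first average in (A.4) is the expected weight of the block containing $t$. The second is the expected sum of squared weights in the partition, which we call the cost.

Call a window *cut* if it meets two blocks of the partition. This has probability $\mu=m/S\le2/3$, and an uncut window meets one block. Link two windows if they meet a common block, and call the connected components *groups*. Distinct groups meet disjoint sets of blocks. A group with $k$ cut windows meets at most $1+k$ blocks. A window is *alone* if its group has no other member. Let
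$$a_j=\mathbb P(W_j\text{ is alone and uncut}),\qquad b_j=\mathbb P(W_j\text{ is alone and cut}).$$
When $a_j+b_j>0$, put $\rho_j=(a_j+b_j)/(a_j+b_j/2)$. Assign weights as follows.

- Each block met by a group of two or more windows has weight $1$.
- If $W_j$ is alone and uncut, its block has weight $\rho_j$.
- If $W_j$ is alone and cut, each of its two blocks has weight $\rho_j/2$.
- All other blocks have weight $0$.

For $t\in W_j$, the expected weight is $(1-a_j-b_j)+\rho_j(a_j+b_j/2)=1$. This is the first condition in (A.4).

For the second, note that the partitions in which $W_j$ is alone contribute
$$\rho_j^2(a_j+b_j/2)=\frac{(a_j+b_j)^2}{a_j+b_j/2}$$
to the cost through $W_j$. A group of $l\ge2$ windows, $k$ of them cut, has squared weights summing to at most $1+k\le l/2+k$. Charge $1/2$ to each of its uncut windows and $3/2$ to each cut one. The cost is then at most $\sum_jF(a_j,b_j)$, where
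$$
F(a,b)=\frac{(a+b)^2}{a+b/2}+\frac{1-\mu-a}2+\frac{3(\mu-b)}2
$$
and the ratio is read as zero at the origin.

The function $F$ is continuous and convex on $[0,1-\mu]\times[0,\mu]$, so its maximum is at a corner. The four corner values are
$$
F(1-\mu,\mu)=\frac1{1-\mu/2}=\kappa,\qquad F(1-\mu,0)=1+\frac\mu2,
$$
$$
F(0,0)=\frac12+\mu,\qquad F(0,\mu)=\frac{1+3\mu}2 .
$$
The second and third are at most $1+\mu/2\le\kappa$. The fourth is at most $\kappa$ if and only if $(2-3\mu)(1-\mu)\ge0$, which holds because $\mu\le2/3$. The cost is therefore at most $\kappa r$. $\square$

#### A.2.3 Proof of Theorem 3.2

Condition on $X$ and the latent variables. The vector $V=\mathrm{diag}(w)e$ is Gaussian with covariance in $\mathcal G(m,\gamma)$. By Lemma A.3, its matrix $\Sigma_0$ equals $\sum_jd_jd_j'$ with each $d_j$ supported in a window.

Put $Q_0(v)=\|(I-P)Hv\|^2$. Since $\widehat V=V-\mathrm{diag}(w)X(\widehat\beta-\beta_0)$, we have
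$$Q(\widehat V)\ge Q_0(\widehat V)=Q_0(V).$$

Let $v$ be supported on $r$ windows, and let $\mathcal H$ be the set of blocks that meet them. Then $Hv$ is supported on $\mathcal H$. The principal submatrix of $P$ on $\mathcal H$ is positive semidefinite, and by (2.3) its trace is at most $r\varepsilon$. Hence $\|PHv\|^2\le r\varepsilon\,Q(v)$. If $r\varepsilon<1$, Proposition 3.1 gives
$$
Q_0(v)\ge(1-r\varepsilon)Q(v)\ge\frac{1-r\varepsilon}{\kappa r}(\mathbf 1'v)^2 .
$$
Define $K$ by $v'Kv=\kappa Q_0(v)+\varepsilon(\mathbf 1'v)^2$. The display rearranges to $(\mathbf 1'v)^2\le r\,v'Kv$. For every $v$ we also have $(\mathbf 1'v)^2\le\varepsilon^{-1}v'Kv$, which covers the case $r\varepsilon\ge1$. Thus (3.2) holds with $a=\mathbf 1$ and $N=1/\varepsilon$, and $N/\gamma=n$.

Take $c^2=n\tau^2/(n-1+\tau^2)$. The condition on $\tau$ is equivalent to $c^2\ge3$, and (3.1) gives $\pi_n(c)=\mathbb P(|\mathcal T_{n-1}|>\tau)$. With $Z=\mathbf 1'V$,
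$$
Z^2>\gamma c^2\,V'KV\iff Z^2>\frac{\gamma\kappa c^2}{1-c^2/n}\,Q_0(V)=\frac{\gamma\kappa\tau^2}{1-\gamma\varepsilon}\,Q_0(V).
$$
This event contains the event in (3.3). Theorem 3.1 now gives (3.3).

Finally, let $n\ge4$. By Lemma A.1(ii),
$$\pi_n(\sqrt3)\ge\pi_4(\sqrt3)=\mathbb P(|\mathcal T_3|>3)>0.057 .$$
So $\tau_\alpha(n-1)^2>3(n-1)/(n-3)$ for every $\alpha\le0.05$. $\square$

#### A.2.4 Proof of Theorem 3.3

Each date lies in $S$ blocks, so $\mathbf 1'v=S^{-1}\sum_Iv(I)$. By the Cauchy–Schwarz inequality,
$$(\mathbf 1'v)^2\le\frac{T+S-1}S\,Q(v)\qquad\text{for all }v .$$
Together with Proposition 3.1 and Lemma A.3, this gives (3.2) with $v'Kv=\kappa Q(v)$ and $N=(T+S-1)/(\kappa S)$. Apply Theorem 3.1. $\square$

### A.3 Proofs of the Results of Sections 4 and 5

#### A.3.1 Proof of Theorem 4.1

Let $\iota_t$ be the $t$th unit vector. Take dates $t_j=t_1+(j-1)(S+m)$ for $j=1,\dots,n$, and put $d_j=(\iota_{t_j}+\iota_{t_j+m})/2$. Let $V=\sum_j\xi_jd_j$ with independent standard normal $\xi_j$. Its covariance is in $\mathcal G(m,1)$. Distinct supports are at least $S$ apart, and $Q(d_j)=1/\kappa$. Hence
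$$Z\triangleq\mathbf 1'V=\sum_j\xi_j,\qquad Q(V)=\kappa^{-1}\sum_j\xi_j^2 .$$

Let $z_n$ be the upper $\alpha$-quantile of $\sqrt{nB_n}$. The classical expansion $\tau_\alpha(\nu)=z+(z^3+z)/(4\nu)+O(\nu^{-2})$ and (3.1) give
$$
z_n^2=z^2\Big\{1-\frac{z^2-3}{2n}\Big\}+O(n^{-2}).
$$

(i) With $t_1=1$ the sample accommodates $n=n_-$ shocks, and $t_0^2/\kappa$ has the law of $nB_n$. This gives the lower bound. The upper bound is Theorem 3.3. If $m=0$ and $S$ divides $T-1$, then $n_-=n_+$. As $T/S\to\infty$, both $n_-$ and $n_+$ diverge. If $c<\sqrt3$, apply the expansion with $z=c$. It shows that $z_n>c$ for large $n$, so that $\mathbb P(nB_n>c^2)>2\Phi(-c)$.

(ii) Let the errors be $e=\sum_j\xi_jd_j$, with $t_1=S$ and $n=\lfloor(T-S+1)/(S+m)\rfloor$. Every active date then lies in $[S,T-S+1]$. The corresponding rows of the Bartlett matrix sum to $S$. With $Z=\mathbf 1'e$,
$$
Q\Big(e-\frac ZT\mathbf 1\Big)=Q(e)-\frac{2SZ^2}T+\frac{Z^2Q(\mathbf 1)}{T^2}=Q(e)-\lambda Z^2,\qquad\lambda\triangleq b+\frac{S^2-1}{3T^2}.
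$$
So $t^2$ has the law of $\kappa U/(1-\kappa\lambda U)$ with $U=nB_n$. It follows that

$$
c_\alpha^*\ge\Big(\frac{\kappa z_n^2}{1-\kappa\lambda z_n^2}\Big)^{1/2}.
\tag{A.5}
$$

Theorem 3.2 gives $c_\alpha^*\le c_\alpha$, and (3.4) can be written as
$$c_\alpha^2=\frac{\kappa z_{1/\varepsilon}^2}{1-\varepsilon z_{1/\varepsilon}^2}.$$
Both $1/n$ and $\varepsilon$ equal $(S+m)/T+O(b^2)$, so $z_n^2-z_{1/\varepsilon}^2=O(b^2)$. Also $1\le\kappa\le3/2$ and $\kappa-1=O(m/S)$, so $\kappa\lambda-\varepsilon=O(b^2+m/T)$. This proves the first part of (4.1). The second follows from (3.4) and the expansion of $\tau_\alpha$. $\square$

#### A.3.2 Proof of Proposition 4.1

Let $v$ be supported on $r$ windows, and let $\mathcal H(\Pi)$ be the set of cells of $\Pi$ that meet them. Then $\mathbf 1'v=\mathbb E\sum_{I\in\mathcal H(\Pi)}v(I)$ and $\mathbb E|\mathcal H(\Pi)|\le\kappa r$. The Cauchy–Schwarz inequality gives $(\mathbf 1'v)^2\le\kappa r\,v'Kv$. This replaces Proposition 3.1, and the assumed form of $\Sigma_0$ replaces Lemma A.3. The rest of the proof of Theorem 3.2 is unchanged. $\square$

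#### A.3.3 Proof of Proposition 4.2

The QS kernel is $k(x)=\int e^{ix\omega}q(\omega)d\omega$, where $q$ is the probability density proportional to $(1-\omega^2/c_0^2)_+$ and $c_0=6\pi/5$. Its second and fourth moments are $\mu_2=c_0^2/5$ and $\mu_4=3c_0^4/35$.

Put $A=S^2\mu_2/\mu_4$ and $d_j=A\iota_j+(1-2A)\iota_{j+1}+A\iota_{j+2}$. Let $e=\sum_{j=1}^{T-2}\xi_jd_j$, which is 2-dependent. Then $\mathbf 1'e=\sum_j\xi_j$. With $K^{(s,t)}=k((s-t)/S)$, we have $e'Ke=\xi'M\xi$, where
$$
M^{(j,l)}=\int e^{i(j-l)\omega/S}\{1-2A(1-\cos(\omega/S))\}^2q(\omega)\,d\omega .
$$
The diagonal entries are equal and tend to
$$\int(1-\omega^2\mu_2/\mu_4)^2q(\omega)\,d\omega=1-\mu_2^2/\mu_4=8/15 .$$
The Toeplitz matrices $M$ and $K$ have symbols of order $S$, so their operator norms are $O(S)$. Hence $\mathrm{Var}(\xi'M\xi)=2\,\mathrm{tr}M^2=O(ST)$, and $e'Ke/T\to8/15$ in probability.

Demeaning changes $(e'Ke)^{1/2}$ by at most
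$$|\bar e|(\mathbf 1'K\mathbf 1)^{1/2}=O_{\mathbb P}(\sqrt S)=o_{\mathbb P}(\sqrt T).$$
The result follows. $\square$

#### A.3.4 Proof of Theorem 5.1

Put $Y(u)=R\Xi^{-1}B(u)$. Let $Y^\circ(u)=Y(u)-uY(1)$ on $[0,1]$, and $Y^\circ(u)=0$ elsewhere. By Assumption 5.1,
$$\sqrt T(R\widehat\beta-\theta_0)\Rightarrow Y(1),\qquad\sqrt T\sum_{t\le Tu}\widehat V_t\Rightarrow Y^\circ(u),$$
jointly. By (2.1) and the continuous mapping theorem, and again jointly,
$$
TQ(\widehat V)\Rightarrow Q_b\triangleq\frac1b\int_{-b}^1\{Y^\circ(u+b)-Y^\circ(u)\}^2du .
$$

The same limit $(Y(1),Q_b)$ arises in the location model with the independent Gaussian errors
$$e_t=\sqrt T\,\{Y(t/T)-Y((t-1)/T)\}.$$
Theorem 3.2 applies to that model with $m=0$, $\gamma=1$ and $\varepsilon=S/(T-S/3)\to1/N$. Here $N\ge4$ because $b\le3/13$.

Write $c(\tau)=\tau\sqrt{N/(N-1)}$ and $\tau^*=\tau_\alpha(N-1)$. The end of the proof of Theorem 3.2 shows that $\tau^{*2}>3(N-1)/(N-3)$. For $\tau<\tau^*$ close to $\tau^*$, inequality (3.3) and the portmanteau theorem for open sets give
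$$
\mathbb P\big(Y(1)^2>c(\tau)^2Q_b\big)\le\mathbb P(|\mathcal T_{N-1}|>\tau).
$$

Return to the original model and use the portmanteau theorem for closed sets. Since $Y(1)\ne0$ almost surely,
$$
\limsup_{T\to\infty}\mathbb P\big(|t|>c(\tau^*)\big)\le\mathbb P\big(Y(1)^2\ge c(\tau^*)^2Q_b\big)\le\mathbb P\big(Y(1)^2>c(\tau)^2Q_b\big).
$$
Combine the last two displays and let $\tau\uparrow\tau^*$. $\square$
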